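# $L^1$-Difference Sketches That Obey the Triangle Inequality: The Sharp Exponent for Small Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feigenbaum, Kannan, Strauss, and Viswanathan showed how to estimate the $L^1$ difference $d$ of two vectors from short sketches, at a cost that is logarithmic in the inverse failure probability $1/\delta$. Their estimates need not satisfy the triangle inequality. We determine, to leading order in the exponent, what it costs to require that they do.

Suppose that the estimate must lie between $(1-\epsilon)d$ and $d$ with probability $1-\delta$. Let $\delta\to0$, with $\epsilon$ bounded away from 1 but otherwise arbitrary. We prove that the least dimension of a normed space that can hold such sketches, for vectors of any length, is
$$\epsilon^{-(1+o(1))/\delta}.$$
For binary vectors of length $n\ge\epsilon^{-3/\delta}$, the least number of bits in a sketch whose estimator is a pseudometric is $\epsilon^{-(1+o(1))/\delta}\log n$. The lower bounds allow arbitrary nonlinear sketches. The main step extracts a random walk with independent increments from any such sketch. Sparre Andersen's identity then gives the constant in the exponent.

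## 1 Introduction

A facility that collects traffic summaries from many routers will often want to cluster them or search among them. Algorithms for these tasks commonly rely on the triangle inequality. They can be run unchanged on sketches if the estimated distances always form a pseudometric, even when a few of the estimates are wrong.

Feigenbaum, Kannan, Strauss, and Viswanathan [FKSV99] compare their $L^1$-difference sketch with the min-wise sketch of Broder *et al.* [BCFM98]. Their sketch has small relative error at every distance, whereas the min-wise sketch loses accuracy on nearly equal sets. The min-wise sketch has an advantage of its own, however. Its distance estimate, the fraction of entries on which two sketches disagree, is a metric. The estimate of [FKSV99], a median of averages of squares, is not. We ask how far their result can be improved toward having both properties.

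Call a sketch *metric* if its estimator is a pseudometric, and require each distance $d$ to be estimated within $[(1-\epsilon)d,d]$ with probability $1-\delta$. We prove the following.

> Fix $\epsilon_0<1$. As $\delta\to0$, uniformly over $0<\epsilon\le\epsilon_0$, the least dimension of a normed space that supports metric sketches of $\mathbb R^n$ for every $n$ is $\epsilon^{-(1+o(1))/\delta}$. If $n\ge\epsilon^{-3/\delta}$, the least size of a metric sketch of $\{0,1\}^n$ is $\epsilon^{-(1+o(1))/\delta}\log n$ bits.

Knowing the constant in the exponent locates the point at which compression by a polynomial factor stops being possible.

> Fix $0<\epsilon<1$ and $\kappa>0$, and let $\delta=\kappa/\ln n$. The least size of a metric sketch of $\{0,1\}^n$ is $n^{\min\{1,\ \ln(1/\epsilon)/\kappa\}+o(1)}$ bits.

For comparison, the sketch of [FKSV99] uses $O(\log n\log\log n)$ bits in this setting.

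The closest earlier results concern linear maps into $\ell_1^k$. There, dimension $\exp(\tilde O(1/(\epsilon\delta)))$ suffices and dimension $2^{\Omega(1/\sqrt\delta)}$ is necessary [LWY21, WW19]. Our lower bound is exponential in $1/\delta$, and it holds for nonlinear maps into any norm.

Section 2 defines the model. Section 3 gives the construction and the matching lower bound. Section 4 discusses earlier work and the sources of our techniques.

## 2 Model of Computation

### 2.1 Metric Sketches

Write $d(a,b)=\sum_i|a_i-b_i|$. We use the sketch model of [FKSV99], with shared randomness and one added requirement.

**Definition 1** An *$(\epsilon,\delta)$ metric sketch* of $X\subseteq\mathbb R^n$ consists of a random source $\omega$ and, for each value of $\omega$, a map $h_\omega:X\to S$ and a pseudometric $\rho_\omega$ on $S$. For all $a,b\in X$ we require
$$\Pr_\omega\big[(1-\epsilon)d(a,b)\le\rho_\omega(h_\omega(a),h_\omega(b))\le d(a,b)\big]\ge1-\delta.$$
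The sketch has *size* $s$ if $|S|\le2^s$. It has *dimension* $k$ if $S=\mathbb R^k$ and each $\rho_\omega$ is induced by a norm. ∎

We do not charge for $\omega$ or for computation. After rescaling, a two-sided guarantee $(1\pm\epsilon')d$ is the same as Definition 1 with $\epsilon=2\epsilon'/(1+\epsilon')$.

### 2.2 Conventions and Tools

Throughout, $\epsilon_0<1$ is fixed, $0<\epsilon\le\epsilon_0$, and $\delta$ is sufficiently small in terms of $\epsilon_0$. Every $o(\cdot)$ refers to $\delta\to0$ and is uniform in $\epsilon$, in $n$, and in the sketch. In particular, any fixed power of $1/(\epsilon\delta)$ is $\epsilon^{-o(1/\delta)}$. Entropy and mutual information are measured in nats.

Besides standard inequalities, we use Sparre Andersen's identity [F71, Section XII.7]. If $U_1,U_2,\ldots$ are the partial sums of independent, identically distributed real random variables, then for $|u|<1$,
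$$\sum_{j\ge0}\Pr[U_1<0,\ldots,U_j<0]\,u^j=\exp\Big(\sum_{j\ge1}\frac{\Pr[U_j<0]}{j}\,u^j\Big).\tag{1}$$

## 3 Metric Sketches of the $L^1$ Difference

### 3.1 The Approach

Sampling the unary expansions of two vectors at a fixed rate gives a metric estimate that is accurate over a limited range of distances. A maximum of pseudometrics is a pseudometric, so several rates can be combined. The maximum errs when a sparse sample overshoots. For one rate, the probability of overshooting, integrated over $\ln d$, is about $\ln(1/\epsilon)$. Rates spaced by a factor $K$ therefore fail with probability about $\ln(1/\epsilon)/\ln K$, and we take $K\approx\epsilon^{-1/\delta}$.

For the lower bound we study the *slack* $d-\rho$ between a moving point and a random reference point at distance up to $T$. We measure the rate at which the slack grows, averaged over the reference point.

1. On steps much shorter than $T/s$, the rate is nearly 1, because the sketch of the reference point says almost nothing about the coordinates in the step (Section 3.5).
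2. Over long ranges of scales, the averaged slack behaves like a random walk. By (1), the logarithm of its rate drops by at most about $\delta$, on average, each time the scale grows by a factor $e$ (Section 3.6).
3. Near scale $T$, the rate is at most $\epsilon^{1-o(1)}$ (Section 3.7).

Together these force $\delta\ln s\ge(1-o(1))\ln(1/\epsilon)$.

### 3.2 Construction of the Sketch

Set
$$\gamma=1-\epsilon+\epsilon\delta,\quad \xi=\frac{\epsilon\delta}4,\quad K=(1-\gamma)^{-1/(\delta-\delta^2)},\quad \lambda^*=\frac2{(\xi\delta)^2},\quad B=\Big\lceil\frac{K\lambda^*}\xi\Big\rceil.$$
Then $(\epsilon\delta)^{-10}\le\epsilon^{-1/\delta}\le K\le4\epsilon^{-1/\delta-2}$, so $B=O(\epsilon^{-1/\delta}(\epsilon\delta)^{-5})$.

For $a\in\mathbb R^n$, let $U(a)\subseteq\{1,\ldots,n\}\times\mathbb R$ consist of the pairs $(i,y)$ with $y$ between $0$ and $a_i$. The symmetric difference of $U(a)$ and $U(b)$ has total length $d(a,b)$.

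Choose $u$ uniformly in $[0,1]$. For each *level* $j\in\mathbb Z$, take an independent Poisson process on $\{1,\ldots,n\}\times\mathbb R$ of rate $p_j=K^{-j-u}$. Place each of its points in one of $B$ buckets, uniformly and independently. Let $g_j(a)\in\{0,1\}^B$ record, for each bucket, the parity of the number of its points that lie in $U(a)$. Using real addition, define
$$G_r(a)=\sum_{j\equiv r\ (\mathrm{mod}\ 3)}\frac{g_j(a)}{p_j},\qquad h(a)=\frac{\gamma}{1+\xi}\big(G_0(a),G_1(a),G_2(a)\big).$$
Almost surely these sums converge for every $a$. They are dominated by a geometric series as $j\to-\infty$, and each bounded region contains points of only finitely many levels $j>0$. We give $\mathbb R^{3B}$ the norm $\|(v_0,v_1,v_2)\|=\max_r\|v_r\|_1$.

### 3.3 Correctness and Cost

**Theorem 2** *For every $n$, the space $\mathbb R^n$ has an $(\epsilon,\delta)$ metric sketch of dimension $O(\epsilon^{-1/\delta}(\epsilon\delta)^{-5})$. For $M\ge2$, the set $\{0,\ldots,M-1\}^n$ has one of size $O(\epsilon^{-1/\delta}(\epsilon\delta)^{-5}\log(nM))$.*

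**Proof.** Let $P_\lambda$ be Poisson with mean $\lambda$. Substituting $\lambda=iv$ in the $i$th term gives
$$\int_0^\infty\Pr[\gamma P_\lambda>\lambda]\frac{d\lambda}\lambda=\sum_{i\ge1}\int_0^{\gamma i}\frac{e^{-\lambda}\lambda^{i-1}}{i!}d\lambda=\int_0^\gamma\sum_{i\ge1}i\,\frac{e^{-iv}(iv)^{i-1}}{i!}dv=\ln\frac1{1-\gamma}.\tag2$$
The last sum equals $1/(1-v)$ because it is the mean of the Borel distribution, that is, the expected size of a branching process with Poisson($v$) offspring.

Fix $a,b$ with $d=d(a,b)>0$. Let $Z_j$ count the level-$j$ points in the symmetric difference of $U(a)$ and $U(b)$. Given $u$, it is Poisson with mean $\lambda_j=dp_j$. Put $O_j=\|g_j(a)-g_j(b)\|_1\le Z_j$. Let $j^*$ be the level with $\lambda^*\le\lambda_{j^*}<K\lambda^*$. Consider three events.

(i) $\gamma Z_j\le\lambda_j$ for every $j$. Average a union bound over $u$ and apply (2). The failure probability is at most $\ln(1/(1-\gamma))/\ln K=\delta-\delta^2$.

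(ii) $Z_j=0$ for every $j\ge j^*+2$. This fails with probability at most $2\lambda^*/K\le\delta^2/2$.

(iii) $O_{j^*}\ge(1-2\xi)\lambda_{j^*}$. Given $u$, the variable $O_{j^*}$ is binomial with mean $\frac B2(1-e^{-2\lambda_{j^*}/B})\ge(1-\xi)\lambda_{j^*}$ and variance at most $\lambda_{j^*}$. By Chebyshev's inequality, this event fails with probability at most $1/(\xi^2\lambda^*)=\delta^2/2$.

Suppose all three hold. The levels $j\le j^*-2$ contribute at most $\sum_jB/p_j\le2Bd/(K^2\lambda^*)\le\xi d$ to any $\|G_r(a)-G_r(b)\|_1$. The levels $j^*-1$, $j^*$, $j^*+1$ lie in different sums $G_r$. Hence
$$(1-3\xi)d\le\max_r\|G_r(a)-G_r(b)\|_1\le(1+\xi)d/\gamma.$$
So $\|h(a)-h(b)\|$ lies between $(\gamma-4\xi)d=(1-\epsilon)d$ and $d$.

For distinct vectors in $\{0,\ldots,M-1\}^n$ we have $1\le d\le nM$. Store $g_j(a)$ only for the levels with $\lambda^*/(nM)\le p_j<K\lambda^*$. There are at most $2+\log_K(nM)$ of these, and they include $j^*$. The estimate $\gamma\max_jO_j/p_j$ over the stored levels is a pseudometric, and it is accurate under (i) and (iii). ∎

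Given access to $\omega$, the finite sketch can be computed in one pass over the items $(i,a_i)$, in any order. Each item adds its own parities modulo 2.

### 3.4 The Averaged Slack

For the rest of Section 3, fix an $(\epsilon,\delta)$ metric sketch of $\{0,1\}^n$. Abbreviate $\rho_\omega(h_\omega(x),h_\omega(y))$ to $\rho(x,y)$. Points are added modulo 2, and $|x|$ is the Hamming weight. Put
$$\zeta=\epsilon\delta,\qquad\theta=\delta^{1/4},\qquad\sigma=\max(\rho,d).$$
The function $\sigma$ is a metric. A pair $(x,y)$ is *good* if $\rho(x,y)\le d(x,y)$, and *bad* otherwise. A pair chosen independently of $\omega$ is bad with probability at most $\delta$.

A *$t$-block* is a sum of $t$ independent, uniformly random unit vectors. Counting repeated coordinates shows that a $t$-block $C$ satisfies
$$E\,[\,t-|C|\,]\le t^2/n.\tag3$$

Call $(c,T)$ *admissible* if $c$ and $T$ are positive integer powers of two (allowing $2^0$), $c\le\delta T$, and $T\le\zeta n/4$. Fix such a pair. Let $N_L$ denote an $L$-block, and let $N$ be a block whose length is uniform in $\{0,\ldots,T-1\}$. The point $z$ is always uniform in $\{0,1\}^n$. Newly introduced blocks are independent of one another and of $(\omega,z)$.

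Let $F(x,y)$ be $d(x,y)-\rho(x,y)$ truncated to the interval $[0,R]$, where $R=\epsilon(1+\delta)T$. For fixed $\omega$, define
$$\Psi(u,v)=E_NF(u+N,v),$$
$$\Delta(u,u';v,v')=\tfrac12\big[\Psi(u,v')-\Psi(u,v)-\Psi(u',v')+\Psi(u',v)\big],$$
$$V(v,v')=\Delta(v,v';v,v').$$
Thus $V(v,v')$ is the gain in slack along the step from $v$ to $v'$, averaged over a reference point and over the two directions. The function $\Delta$ telescopes in each of its two pairs of arguments.

**Lemma 3** *Fix $\omega$ and points $u,v,v'$.*

*(a) If $(v,v')$ is good, then $V(v,v')\ge-\zeta\,d(v,v')$.*

*(b) If $C$ is a $t$-block with $t\le T$, then $E_C|\Delta(u,u+C;v,v')|\le4\sigma(v,v')\sqrt{t/T}$.*

**Proof.** (a) Let $x=v+N$. When $v$ is replaced by $v'$, the quantity $d(x,v)-\rho(x,v)$ decreases by at most $d(x,v)+d(v,v')-d(x,v')$. This bound is twice the number of ones shared by $N$ and $v+v'$, so its mean is at most $2d(v,v')T/n$. Truncation is monotone and 1-Lipschitz, so the bound also holds for $F$. The other direction is symmetric.

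(b) Assume $t\ge1$ and $v\ne v'$. Put
$$\phi(y)=\frac{F(u+y,v')-F(u+y,v)}{2\sigma(v,v')}\in[-1,1].$$
We must show that $E_C|E_N\phi(N+C)-E_N\phi(N)|\le4\sqrt{t/T}$.

Let $\mu_L=E\phi(N_L)$ and $\phi_L(C)=E[\phi(N_L+C)\mid C]$, so that $E\phi_L=\mu_{L+t}$. An $(L+t)$-block contains at least $(L+1)/t$ disjoint $t$-blocks. The conditional expectations of $\phi$ given each of them are independent copies of $\phi_L(C)$. By Bessel's inequality, $\operatorname{Var}\phi_L\le t/(L+1)$. Therefore the average of $E|\phi_L-\mu_{L+t}|$ over $L<T$ is at most $2\sqrt{t/T}$. The average of $\mu_{L+t}-\mu_L$ telescopes and has absolute value at most $2t/T$. ∎

### 3.5 The Smallest Scale

**Definition 4** An admissible pair $(c,T)$ is *blind* if $\Pr[V(z,z+C)<(1-\theta)c]\le\theta^2$ for a $c$-block $C$. ∎

**Lemma 5** *For each $(\omega,z)$, let $Q$ be a labeling of $\{0,1\}^n$. Suppose that points with the same label are within $\rho$-distance $\delta c$, except for one special label that is given only to points $x$ with $\rho(z,x)>2T$. For a $c$-block $C$, put*
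$$I_L=I\big(C\,;\,Q(z+C+N_L)\mid\omega,z\big).$$
*If $\sum_{\delta T\le L<T}I_L\le\delta^2T$, then $(c,T)$ is blind.*

**Proof.** Put $z'=z+C$, $x=z+N$, and $x'=z'+N$. Then
$$2V(z,z')=E_N\big[F(x,z')-F(x,z)+F(x',z)-F(x',z')\big].$$
We show that $E\big[\,|c-V(z,z')|\,;\ (z,z')\text{ good}\,\big]=O(\delta c)$. Markov's inequality then bounds the probability in Definition 4 by $\delta+O(\delta/\theta)\le\theta^2$.

Each of the four pairs is at distance at most $(1+\delta)T$. So $F=d-\rho$ on all four, except with probability $4\delta$. When $(z,z')$ is good, the bracket has absolute value at most $4c$, with or without truncation. We may therefore replace $F$ by $d-\rho$ at a cost of $O(\delta c)$.

The terms in $d$ sum to $2(|N+C|-|N|)$. This is at most $2c$, and by (3) its mean is at least $2(c-c^2/n-2cT/n)\ge2(1-\zeta)c$.

Up to sign, the terms in $\rho$ give $E_N[\phi(x)-\phi(x')]$, where $\phi(y)=\rho(y,z')-\rho(y,z)$. When $(z,z')$ is good, $|\phi|\le c$. The function $\phi$ varies by at most $2\delta c$ within each ordinary label. Each of $x,x'$ has the special label with probability at most $\delta$. It thus suffices to show that the laws of $Q(x)$ and $Q(x')$, given $(\omega,z,C)$, have expected total variation distance $O(\delta)$.

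Compare both with the law of $Q(z+C'+N)$, where $C'$ is a fresh $c$-block. The law of $Q(x)$ is within $c/T\le\delta$ of it, since only the distribution of the block length has changed. By convexity and Pinsker's inequality, the law of $Q(x')$ is within expected distance
$$\frac{\lceil\delta T\rceil}T+\frac1T\sum_{\delta T\le L<T}\sqrt{I_L/2}\le3\delta.\qquad∎$$

### 3.6 The Intermediate Scales

The next lemma is the main step. It shows that $V$ is nearly a sum of independent terms whenever the two *endpoints* of a path are close. It assumes nothing about the intermediate points. This is needed because the path may have far more than $1/\delta$ steps, many of them bad.

**Lemma 6** *Let $mt\le T$, let $C_1,\ldots,C_m$ be $t$-blocks, and put $z_j=z+C_1+\cdots+C_j$. There is a real function $w(C)$, depending also on $(\omega,z)$, such that for each $1\le j\le m$,*
$$\Pr\Big[\rho(z,z_j)\le mt\ \text{ and }\ \Big|V(z,z_j)-\sum_{i\le j}w(C_i)\Big|>\zeta t\Big]\le4m^{9/4}(t/T)^{1/4}\zeta^{-1/2}.$$

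**Proof.** Let $C^*$ be a fresh block whose length is uniform in $\{0,t,\ldots,(m-1)t\}$. Given $(\omega,z,C)$, put $v=z+C+C^*$ and define
$$p(C)=\Pr_{C^*}[\rho(z,v)\le mt],\qquad w(C)=E_{C^*}\big[\Delta(z,z+C;z,v)\ \big|\ \rho(z,v)\le mt\big].$$
Set $w(C)=0$ if $p(C)=0$.

Fix $j$, and let $\mathcal E$ be the event $\rho(z,z_j)\le mt$. By telescoping,
$$V(z,z_j)-\sum_{i\le j}w(C_i)=\sum_{i\le j}e_i,\qquad e_i=\Delta(z_{i-1},z_i;z,z_j)-w(C_i).$$
Fix $i\le j$. Write $v=z+C_i+C^*$ and $P=C_1+\cdots+C_{i-1}$. Expanding the definition of $\Delta$ gives
$$\begin{aligned}&\Delta(z_{i-1},z_i;z,z_j)-\Delta(z,z+C_i;z,v)\\&\quad=-\Delta(z_i,z_i+C_i;v,z_j)+\Delta(z+C_i,z+C_i+P;z,v)-\Delta(z,z+P;z,v).\end{aligned}\tag4$$

Lemma 3(b) applies to each term on the right. For the first, $z_i$, $v$, and $z_j$ are functions of $z+C_i$ and the other blocks. Since $z$ is uniform, $C_i$ is independent of $(\omega,z_i,v,z_j)$. For the other two, $P$ is independent of $(\omega,z,C_i,v)$.

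On the event $\mathcal E\cap\{\rho(z,v)\le mt\}$ we have $\sigma(v,z_j)\le2mt$ and $\sigma(z,v)\le mt$. Enlarge this event to the first of these two conditions for the first term, and to the second for the other terms. The absolute value of (4), restricted to the event, then has expectation at most
$$\Gamma=16\,mt\sqrt{mt/T}.$$
The average over $C^*$ of the left side of (4), restricted to $\rho(z,v)\le mt$, is $p(C_i)e_i$. Hence
$$E\big[\,p(C_i)|e_i|\,;\ \mathcal E\,\big]\le\Gamma.$$

The block $C^*$ has length $(j-1)t$ with probability $1/m$. Therefore $\Pr[\mathcal E\mid\omega,z,C_i]\le m\,p(C_i)$, and so $E[1/p(C_i);\mathcal E]\le m$. By Cauchy–Schwarz, $E[|e_i|^{1/2};\mathcal E]\le\sqrt{m\Gamma}$. Since the square root is subadditive,
$$E\Big[\,\Big|\sum_{i\le j}e_i\Big|^{1/2};\ \mathcal E\Big]\le m\sqrt{m\Gamma}.$$
Markov's inequality at the threshold $\sqrt{\zeta t}$ completes the proof. ∎

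We now show that a random walk that is seldom negative keeps much of its initial speed.

**Lemma 7** *Let $U_j=Y_1+\cdots+Y_j$ have independent, identically distributed real steps. Let $\eta>0$, and put*
$$p=\Pr[Y_1<\eta],\quad q_j=\Pr[U_j<0],\quad\Lambda=\sum_{j=1}^m\frac{q_j}j,\quad q=\frac1m\sum_{j=1}^mq_j.$$
*If $\theta<1/4$ and $me^{-\Lambda}\ge4\theta^{-3}$, then*
$$\Pr\big[U_m<(1-p-4\theta)\,e^{-\Lambda}\eta m\big]\le\theta+4q/\theta^2.$$

**Proof.** Let $\tau$ be the first $j\ge1$ with $U_j\ge0$, capped at $m$. The power series $f(u)=\exp(\sum_{j\le m}q_ju^j/j)$ has nonnegative coefficients. By (1), its coefficient of $u^j$ is $\Pr[\tau>j]$ for $j<m$. Hence
$$E\tau\le f(1)=e^\Lambda,\qquad\operatorname{Var}\tau\le E[\tau(\tau-1)]\le2f'(1)=2e^\Lambda mq.$$

Cut the steps into consecutive segments by repeatedly applying the stopping rule $\tau$. The segments are independent and identically distributed. Consider the first $\nu=\lfloor(1-2\theta)me^{-\Lambda}\rfloor$ of them. Note that $\nu\ge\theta^{-3}$ and $\nu\ge(1-3\theta)me^{-\Lambda}$.

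By Chebyshev's inequality, their total length is at most $(1-\theta)m$, except with probability $2q/\theta^2$. In that case none reaches the cap, so each has a nonnegative sum.

A segment whose first step is at least $\eta$ consists of that step alone. The number of such segments is binomial with parameters $\nu$ and $1-p$. It is at least $(1-p-\theta)\nu$, except with probability $1/(4\theta^2\nu)\le\theta$.

If the $\nu$ segments end by time $(1-\theta)m$, then $\ell\in[\theta m,m]$ fresh steps remain before time $m$. We have $q_\ell\le q_j+q_{\ell-j}$ for each $1\le j\le\ell$, where $q_0=0$. Averaging over $j$ shows that these steps have a negative sum with probability at most $2q/\theta$.

Outside the three exceptional events, $U_m\ge(1-p-4\theta)e^{-\Lambda}\eta m$. ∎

**Proposition 8** *Suppose that $(c,T)$ is blind and $T/c\le\epsilon^{-1/\delta}$. Then there are a power of two $t$ with $1/\delta\le T/t\le\zeta^{-40}$, and a function $\Lambda(\omega,z)\ge0$ with*
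$$E\Lambda\le\delta\ln(T/c)+o(1),$$
*such that a $t$-block $C$ satisfies, with probability $1-o(1)$,*
$$V(z,z+C)/t\ge(1-o(1))e^{-\Lambda}-o(\epsilon).$$

**Proof.** Put $t_0=c$. While $T/t_i\ge\zeta^{-40}$, let $m_i$ be the largest power of two not exceeding $(T/t_i)^{1/20}$, and set $t_{i+1}=m_it_i$. Each round multiplies $\ln(T/t_i)$ by at most $39/40$. The process therefore stops after $r=O(\ln(1/\delta))$ rounds, and $t=t_r$ lies in the required range.

In round $i$, apply Lemma 6 with $m=m_i$ and $t_i$-blocks. Let $\mathcal G_j$ be the event that $(z,z_j)$ is good and $|V(z,z_j)-\sum_{l\le j}w(C_l)|\le\zeta t_i$. We have
$$4m^{13/4}(t_i/T)^{1/4}\zeta^{-1/2}\le4(t_i/T)^{7/80}\zeta^{-1/2}\le4\zeta^3\le\delta.$$
So each $\mathcal G_j$ fails with probability at most $\delta(1+1/m)$.

Given $(\omega,z)$, the variables
$$Y_l=w(C_l)/t_i+(2i+2)\zeta$$
are independent and identically distributed. By Lemma 3(a), their partial sum $U_j$ is nonnegative on $\mathcal G_j$. Let $\Lambda_i$ and $q^{(i)}$ be the quantities $\Lambda$ and $q$ of Lemma 7 for this conditional walk. Then
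$$E\Lambda_i\le\delta(\ln m_i+2),\qquad Eq^{(i)}\le2\delta.\tag5$$

Call $(\omega,z)$ *typical* if the event in Definition 4 has conditional probability at most $3\theta$ and, in every round:

- each of $\mathcal G_1$ and $\mathcal G_m$ fails with conditional probability at most $\theta$;
- $q^{(i)}\le\theta^3/4$;
- $\Lambda_i\le\frac12\ln m_i$.

By Markov's inequality, $(\omega,z)$ is typical with probability $1-O((r+1)\theta)=1-o(1)$.

Fix a typical $(\omega,z)$. Put $\eta_0=1-\theta$ and $\eta_{i+1}=(1-8\theta)e^{-\Lambda_i}\eta_i$. We claim that
$$\Pr\big[V(z,z+N_{t_i})/t_i+(2i+1)\zeta<\eta_i\ \big|\ \omega,z\big]\le3\theta.\tag6$$
This holds for $i=0$ by typicality. Suppose it holds for $i<r$. Using $\mathcal G_1$, we get $\Pr[Y_1<\eta_i]\le4\theta$. Also $m_ie^{-\Lambda_i}\ge\sqrt{m_i}\ge1/(2\delta)\ge4\theta^{-3}$. Lemma 7 now gives $U_m/m\ge\eta_{i+1}$, except with probability $2\theta$. On $\mathcal G_m$ we have
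$$U_m/m\le V(z,z_m)/t_{i+1}+(2i+3)\zeta.$$
This proves (6) for $i+1$.

Take $\Lambda=\sum_{i<r}\Lambda_i$. By (5), $E\Lambda\le\delta\ln(T/c)+2r\delta$. Finally, $\eta_r\ge(1-8\theta)^{r+1}e^{-\Lambda}$ and $(2r+1)\zeta=o(\epsilon)$. ∎

### 3.7 The Largest Scales

Lemma 6 loses its accuracy near scale $T$. There we count level crossings instead, using a form of the classical expression for a discriminant in terms of critical values.

**Lemma 9** *For real numbers $x_1<\cdots<x_\nu$,*
$$\int_{x_1}^{x_\nu}\min\Big\{\sum_{x_i<y}\frac1{y-x_i},\ \sum_{x_i>y}\frac1{x_i-y}\Big\}\,dy=\nu\ln\nu.$$

**Proof.** Let $P(y)=\prod_i(y-x_i)$. On $(x_j,x_{j+1})$, the first sum decreases and the second increases. They meet at the zero $c_j$ of $P'$ in that interval. The integral over the interval is
$$\sum_{i>j}\ln\frac{x_i-x_j}{x_i-c_j}+\sum_{i\le j}\ln\frac{x_{j+1}-x_i}{c_j-x_i}.$$
Summing over $j$ gives $\ln\big(\prod_i|P'(x_i)|\big/\prod_j|P(c_j)|\big)$. Since $P'(y)=\nu\prod_j(y-c_j)$, the ratio is $\nu^\nu$. ∎

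**Proposition 10** *Let $t$ be a power of two with $1/\delta\le T/t\le\zeta^{-40}$, and let $C$ be a $t$-block. There is an event $\mathcal R$ of probability $1-o(1)$ such that*
$$E\big[\max(V(z,z+C),0)\,;\ \mathcal R\big]\le\epsilon^{1-o(1)}\,t.$$

**Proof.** Put $m=T/t$ and $H=1+40\ln(1/\zeta)$, so that $\sum_{j\le m}1/j\le H$. Given $\omega$, let $b_j(y)$ be the probability that $(y,y+N_{jt})$ is bad. Call $y$ *calm* if $\sum_{j\le m}b_j(y)/j\le\sqrt\delta H$. Call a pair *regular* if it is good and both its points are calm. Let $\mathcal R$ be the event that $(z,z+C)$ is regular. It has probability at least $1-\delta-2\sqrt\delta$.

*A nearly increasing sequence.* Start at a uniform point $x$ and add random unit vectors one at a time. Choose $a$ uniformly in $\{0,\ldots,t-1\}$. For $0\le i\le m$, let $y_i$ be the position after $a+it$ additions, and put
$$\kappa_i=a+it-d(x,y_i),\qquad S_i=\big(F(x,y_i)+\kappa_i\big)/t.$$
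The $\kappa_i$ are nonnegative and nondecreasing. If $i<j$ and $(y_i,y_j)$ is good, the triangle inequality gives $F(x,y_j)-F(x,y_i)\ge-(\kappa_j-\kappa_i)$. Thus
$$i<j\ \text{ and }\ S_j<S_i\quad\Longrightarrow\quad(y_i,y_j)\text{ is bad}.\tag7$$
All the $S_i$ lie in $[0,Z]$, where $Z=(R+\kappa_m)/t$. By (3), $EZ\le\epsilon(1+2\delta)m$.

Let $D_i=S_i-S_{i-1}$ if $(y_{i-1},y_i)$ is regular, and $D_i=0$ otherwise. Then $0\le D_i\le4$, and $D_i$ is a function of $(\omega,x,y_{i-1},y_i)$. Put $\mu=\frac1m\sum_iED_i$.

For uniform $i\in\{1,\ldots,m\}$, the triple $(x,y_{i-1},y_i)$ has the law of $(z+N,z,z+C)$. On a regular pair, $tD_i$ is nonnegative and at least $F(x,y_i)-F(x,y_{i-1})$. Regularity is symmetric, so the expectation in the proposition is at most $\mu t$. It remains to prove that $\mu\le\epsilon^{1-o(1)}$, and we may assume $\mu\ge\epsilon$.

*Counting crossings.* Define
$$J_i=\sum_{j=1}^{m-i}\frac{\mathbf 1[(y_i,y_{i+j})\text{ bad}]}j+\sum_{j=1}^{i-1}\frac{\mathbf 1[(y_{i-1-j},y_{i-1})\text{ bad}]}j.$$
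For a level $\ell$ different from all the $S_j$, let $A_\ell$ be the set of $i$ with $D_i>0$ and $S_{i-1}<\ell<S_i$. Put $\nu_\ell=|A_\ell|$. Apply Lemma 9 to the points $i-\frac12$ with $i\in A_\ell$, and consider the integrand at $y\in(j-\frac12,j+\frac12)$.

- Suppose $S_j<\ell$. Each $i\in A_\ell$ whose point lies to the left of $y$ has $i<j$ and $S_i>S_j$. By (7), the pair $(y_i,y_j)$ is bad. Its term in the first sum is at most $1/(j-i)$.
- Suppose $S_j>\ell$. Each $i\in A_\ell$ whose point lies to the right of $y$ has $i-1>j$ and $S_{i-1}<S_j$. By (7), the pair $(y_j,y_{i-1})$ is bad. Its term in the second sum is at most $1/(i-1-j)$.

Hence $\nu_\ell\ln\nu_\ell\le\sum_{i\in A_\ell}J_i$, where $0\ln0=0$. Integrate over $\ell\in[0,Z]$ and take expectations. Since $\int\nu_\ell\,d\ell=\sum_iD_i$, Jensen's inequality gives
$$\mu\ln\frac\mu{\epsilon(1+2\delta)}\le\frac1m\sum_iE[D_iJ_i].\tag8$$

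*Bounding the right side.* Given $\omega$ and the walk up to $y_i$, later additions are fresh. Since $y_i$ is calm whenever $D_i>0$, the first sum in $J_i$ contributes at most $\sqrt\delta H\,ED_i$.

For the second sum, condition on $(\omega,a,y_{i-1},y_i)$. Because $x$ is uniform, the additions before $y_{i-1}$ remain independent and uniform. The value $D_i$ depends on them only through their sum. Let $g=\lceil H^5\rceil$.

If $j\le(i-1)/g$, these additions contain $g$ disjoint $jt$-blocks, one of which is $y_{i-1-j}+y_{i-1}$. By exchangeability, we may replace the $j$th indicator by the fraction of these blocks $C'$ for which $(y_{i-1},y_{i-1}+C')$ is bad. By Hoeffding's inequality, this fraction exceeds $b_j(y_{i-1})+H^{-2}$ with probability at most $e^{-2H}$. So these $j$ contribute at most
$$(\sqrt\delta H+1/H)\,ED_i+4He^{-2H}.$$

The remaining $j$ have $\sum1/j\le1+\ln g$. For each of them, the expectation of $D_i$ times the indicator is at most $\min(ED_i,4\delta)$.

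Substitute these bounds into (8) and divide by $\mu\ge\epsilon\ge e^{-H}$:
$$\ln\frac\mu\epsilon\le2\delta+2\sqrt\delta H+\frac1H+4He^{-H}+\min\Big(1,\frac{4\delta}\epsilon\Big)(1+\ln g).$$
The first four terms are $o(\ln(1/\epsilon))$. If $\epsilon\ge\sqrt\delta$, the last term is $O(\sqrt\delta\ln\ln(1/\delta))$. Otherwise $H=O(\ln(1/\epsilon))$ and $\epsilon\to0$, and the last term is $O(\ln\ln(1/\epsilon))$. In both cases it is $o(\ln(1/\epsilon))$. ∎

### 3.8 Optimality

**Theorem 11** *For all $\epsilon_0<1$ and $0<\beta<1/2$, there is a $\delta_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $0<\delta<\delta_0$. Put*
$$A=\epsilon^{-(1-\beta)/\delta},\qquad A_n=\min\{A,\ \epsilon\delta n/4\},$$
*and consider any $(\epsilon,\delta)$ metric sketch of $\{0,1\}^n$.*

1. *If it has size $s$, then $s\ge\delta^2A_n/2$.*
2. *If it has size $s$ and $n\ge A^3$, then $s\ge\delta^3A\ln n$.*
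3. *If it has dimension $k$, then $k\ge\delta^4A_n/\ln(A_n+3)$.*

**Proof.** We first show that no admissible pair with $T/c<A$ is blind. Suppose one is. Take $t$ and $\Lambda$ from Proposition 8, and intersect its event with the event of Proposition 10. The intersection $\mathcal A$ has probability $1-o(1)$. The two propositions and Jensen's inequality give
$$\Pr[\mathcal A]\,e^{-E\Lambda/\Pr[\mathcal A]}\le E[e^{-\Lambda};\mathcal A]\le\epsilon^{1-o(1)}.$$
Hence $E\Lambda\ge(1-o(1))\ln(1/\epsilon)$. But $E\Lambda\le(1-\beta)\ln(1/\epsilon)+o(1)$, a contradiction for small $\delta$.

By Lemma 5, every admissible pair with $T/c<A$ therefore satisfies
$$\sum_{\delta T\le L<T}I_L>\delta^2T\tag9$$
for every labeling allowed in that lemma.

For a sketch of size $s$, use the labeling $Q=h_\omega$. Let $G(L)\in[0,s]$ be the entropy of $h_\omega(z+N_L)$ given $(\omega,z)$. Since $z+C$ is uniform and independent of $C$, we have $I_L=G(L+c)-G(L)$. The case $c=1$ shows that $G$ is nondecreasing. So (9) gives
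$$G(2T)-G(\lceil\delta T\rceil)>\delta^2\,T/c.\tag{10}$$

*Part 1.* Since $s\ge1$, we may assume $A_n>2/\delta^2$. Apply (10) with $c=1$ and with $T$ the power of two in $[A_n/2,A_n)$.

*Part 2.* Choose powers of two $m\in[A/2,A)$ and $b\in[2/\delta,4/\delta)$. The pair $(c,T)=(b^i,mb^i)$ is admissible whenever $1\le b^i\le\sqrt n$. There are at least $\ln n/(2\ln b)$ such pairs. Their intervals $[\lceil\delta T\rceil,2T]$ have disjoint interiors. Summing (10) over them gives
$$s\ge\frac{\delta^2A\ln n}{4\ln(4/\delta)}\ge\delta^3A\ln n.$$

*Part 3.* Since $k\ge1$, we may assume $A_n>\delta^{-4}$. Take $c$ and $T$ as in Part 1. By the usual volume bound, the ball of radius $2T$ about $h_\omega(z)$ can be partitioned into at most $(1+8T/\delta)^k$ sets of diameter at most $\delta$. Label a point by the set that contains its sketch, and use the special label outside the ball.

A label has entropy at most $k\ln(10T/\delta)$. The $L+1$ unit vectors that make up $C+N_L$ are independent and play symmetric roles. Hence $I_L\le k\ln(10T/\delta)/(L+1)$. Now (9) gives $k>\delta^3T/\ln(10T/\delta)$, which implies the claim. ∎

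**Corollary 12** *As $\delta\to0$, the following hold uniformly over $0<\epsilon\le\epsilon_0$.*

1. *The least $k$ such that every $\mathbb R^n$ has an $(\epsilon,\delta)$ metric sketch of dimension $k$ is $\epsilon^{-(1+o(1))/\delta}$.*
2. *If $n\ge\epsilon^{-3/\delta}$ and $2\le M\le n^{O(1)}$, the least size of an $(\epsilon,\delta)$ metric sketch of $\{0,\ldots,M-1\}^n$ is $\epsilon^{-(1+o(1))/\delta}\log n$.*

*Also, for fixed $\epsilon$ and $\kappa>0$, with $\delta=\kappa/\ln n$ and $n\to\infty$, the least size for $\{0,1\}^n$ is $n^{\min\{1,\ \ln(1/\epsilon)/\kappa\}+o(1)}$.*

**Proof.** Combine Theorems 2 and 11, taking $\beta$ arbitrarily small. For the last statement, note that $\epsilon^{-1/\delta}=n^{\ln(1/\epsilon)/\kappa}$ and that the identity map is a metric sketch of size $n$. ∎

These results give the leading term of the exponent as $\delta\to0$. They do not determine the exact exponent of $1/\epsilon$ for a fixed $\delta$.

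## 4 Related Work

### 4.1 Sketches with Unrestricted Estimators

The sketch of [FKSV99] applies the second-moment estimator of Alon, Matias, and Szegedy [AMS96] to unary expansions. Indyk [I06] gave a linear sketch based on Cauchy variables, and Kane, Nelson, and Woodruff [KNW10] obtained optimal space for constant failure probability. None of these estimators is a metric. In each case a median of independent copies reduces the failure probability to $\delta$, at a cost factor of $O(\log(1/\delta))$. Theorem 11 shows that no comparable amplification can preserve the triangle inequality.

### 4.2 Dimension Reduction in $\ell_1$

Brinkman and Charikar [BC05] proved that some $N$-point subsets of $\ell_1$ need dimension $N^{\Omega(1)}$ to embed into $\ell_1$ with constant distortion. See also [LN04, ACNN11, R13]. These results allow nonlinear maps, and a union bound converts them into lower bounds polynomial in $1/\delta$ for the target $\ell_1^k$. That route cannot give a superpolynomial bound, because $O(N^2)$ dimensions always suffice for $N$ points. Lee, Mendel, and Naor [LMN05] treat arbitrary target norms, but only linear maps.

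Li, Woodruff, and Yasuda [LWY21] construct random linear maps into $\ell_1^k$ with $k=\exp(\tilde O(1/(\epsilon\delta)))$. They observe that a lower bound of Wang and Woodruff [WW19] forces $k\ge2^{\Omega(1/\sqrt\delta)}$ for such maps. For fixed $\epsilon$, Theorem 11 shows that their upper bound is optimal up to logarithmic factors in the exponent, even among nonlinear maps. Theorem 2 has a much better dependence on $\epsilon$, but it uses a nonlinear map and a different target norm.

### 4.3 Sources of the Techniques

Our construction takes unary expansion from [FKSV99], parities of random samples from [KOR00, MPP14], and widely spaced, randomly shifted sampling rates from [LWY21]. We combine the levels by a maximum and integrate the probability of overshooting exactly.

Averaging differences of distances to a remote point, to obtain an additive quantity from a subadditive one, goes back to Kingman [K68]. It also underlies the use of Busemann functions in first-passage percolation [H08]. The definition of $w$ by random completion resembles self-correction in linearity testing [BLR93]. What Lemma 6 adds is independence of the increments, together with an error probability far below $\delta$. Both are needed to apply (1) without losing a constant factor in the exponent.
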